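\documentclass[amsmath,amssymb,nofootinbib]{revtex4}
\usepackage{amsfonts}
\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\ct}{{\mathcal T}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\frj}{{\mathfrak J}}
\newcommand{\fre}{{\mathfrak E}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\done}{\begin{flushright}$\Box$\end{flushright}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{On Finite Approximations of Compound Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

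\begin{abstract}
In this paper we ask how many constituents of a compound channel are needed to determine its quantum capacity up to an additive error $\eps$. For classical channels with $d$ input letters, $d$ constituents suffice for every $\eps$. For quantum channels with input dimension $d$ and output dimension $d'$, the nets of Bjelakovi\'c, Boche, and N\"otzel give the bound $(1/\eps)^{2(dd')^2+o(1)}$ as $\eps\to0$. We prove that this exponent is optimal up to an absolute factor whenever $d$ and $d'$ exceed an absolute constant. We also prove that in large dimension $d=d'$ as many as $d^{c\log d}$ constituents can be necessary for an accuracy of one qubit per channel use. As a consequence we obtain lower bounds on the number of parameters in any concave max-min formula that approximates the compound quantum capacity. The exact growth with the dimension at fixed accuracy is left open.
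\end{abstract}
\maketitle

\section{\label{sec:intro}Introduction}
A compound channel is a set $\fri$ of memoryless channels, all of which have to be served by one code. In classical information theory its capacity is $\max_p\inf_{W\in\fri}I(p,W)$ \cite{blackwell,wolfowitz}. Mutual information is concave in $p$, so Helly's theorem shows that only a few members of $\fri$ matter: if the input alphabet has $d$ letters, then every rate above capacity is already out of reach for some $d$ of the channels.

The quantum capacity $Q(\fri)$ of a finite set of quantum channels was determined by Bjelakovi\'c, Boche, and N\"otzel \cite{bbn}. They treated infinite sets, first with an informed decoder \cite{bbn} and then in general \cite{bbn2}, by replacing $\fri$ with a $\tau$-net in the diamond norm. Such a net has at most $(3/\tau)^{2(dd')^2}$ members, where $d$ and $d'$ are the input and output dimensions. Nets also appear in the classical proof, but there they are far larger than the part of $\fri$ that determines the capacity. One may therefore expect that they are wasteful in the quantum case as well.

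We show that they are not. Let $\kappa_\eps(d,d')$ be the least integer $N$ such that every nonempty set $\fri$ of channels from $\cc^d$ to $\cc^{d'}$ has a nonempty subset $\frj$ with
\[ |\frj|\le N\quad\textrm{and}\quad Q(\frj)\le Q(\fri)+\eps . \]
The subset may depend on $\fri$ in any way. We prove the following two results, in which $c>0$ denotes absolute constants.
\begin{enumerate}
\item If $d$ and $d'$ are at least $2^{24}$, then
\[ c\,(dd')^2\le\liminf_{\eps\to0}\frac{\log\kappa_\eps(d,d')}{\log(1/\eps)}\le\limsup_{\eps\to0}\frac{\log\kappa_\eps(d,d')}{\log(1/\eps)}\le2(dd')^2 . \]
The last inequality is the one that nets provide. The first says that no selection of channels improves on its exponent by more than a constant factor.
\item For all $d,d'$ and all $\eps>0$, with $d_*:=\min\{d,d'\}$,
\[ \log\kappa_\eps(d,d')\ge c\,\min\left\{\Big(\frac{\log d_*}{\eps}\Big)^2,\ d_*^{1/10}\right\}-3 . \]
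In particular, polynomially many constituents do not in general determine the capacity even to within one qubit.
\end{enumerate}
Both lower bounds are witnessed by finite compound channels, and both hold with an informed decoder. We make no attempt to optimize the constants. At fixed $\eps$ a large gap remains between the second result and the size of a net.

\subsection{Related Work}
The upper bound on $\kappa_\eps$ combines the nets of \cite{bbn} with the continuity estimate of Leung and Smith \cite{leung-smith}, as in \cite{bbn2}. Lower bounds on the size of diamond norm nets follow from packing arguments; see \cite{chen-oufkir} for recent constructions. They do not bound $\kappa_\eps$, as the classical case shows. We know of no earlier lower bound on $\kappa_\eps$ that is unbounded in fixed dimension or superpolynomial at fixed accuracy.

The regularization in the capacity formula is known to be essential for a single channel. Cubitt et al.\ \cite{cubitt} showed that no fixed block length detects positive quantum capacity, and Xiao \cite{xiao} proved that the quantum capacity is uncomputable. Our question concerns the interplay of many channels, and our bounds also apply to formulas whose ingredients are not computable. One step in \cite{xiao} expresses a difference of output entropies of two classical-quantum channels as a coherent information, up to a shift and a small error. Section \ref{sec:reduction} has a similar purpose, but it handles arbitrarily many entropies of a common input at once. Channels with a classical switch are used in \cite{fukuda-wolf,cubitt}, and Weyl operators controlled by a part of the input in \cite{shor}.

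Compound quantum channels are closely related to secret sharing \cite{lalou}. Our starting point was the theorem of Applebaum and Arkis \cite{applebaum-arkis} that, for very long secrets, $n$ parties can disclose a secret under an arbitrary condition at constant rate per party. In the terminology of section \ref{sec:reduction}, constant rate per party corresponds to a margin of order $1/n$. We need a margin of order $1/\sqrt n$, though only on an exponentially large subset of the inputs, and we obtain it by another method. It uses auxiliary polynomials with zeros of high order, as in the method of multiplicities \cite{dkss}, and a dimension count of the kind used by Buchweitz and Chen \cite{buchweitz-chen} for Hilbert--Kunz functions. Further borrowed tools are credited where they appear.

\subsection{Outline}
Section \ref{sec:capacity} recalls the capacity formula and gives the upper bounds. In section \ref{sec:switched} we show how to turn a weighted inequality between coherent informations into a compound channel. Section \ref{sec:reduction} contains the central construction. It attaches channels to the vertices of an expander so that their coherent informations are, up to a constant, the divergences of a flow. A flow can have positive divergence on any half of the vertices, but not on all of them. For this to work the sender must be able to choose the flow freely. We arrange this by means of polynomials in section \ref{sec:accuracy}, which proves the second result above. Section \ref{sec:dimension} transfers these codes to families of channels with of the order of $(dd')^2$ parameters and proves the first result.

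\subsection{Notation and Conventions}
Hilbert spaces are complex and finite-dimensional, logarithms are binary, and $h$ is the binary entropy. We write $\mathcal C(\hr,\kr)$ for the set of channels from $\hr$ to $\kr$, $\pi$ for a maximally mixed state, and $\Delta$ for complete dephasing in the standard basis. The letter $S$ denotes both von Neumann and Shannon entropy, and $S(\rho\|\sigma)$ is the relative entropy. If $\cn^c$ is a channel complementary to $\cn$, the coherent information is
\[ I_c(\rho,\cn)=S(\cn(\rho))-S(\cn^c(\rho)). \]
It satisfies $|I_c(\rho,\cn)|\le S(\rho)$ and cannot be increased by processing the output. We use weak monotonicity in the form $S(A|B)+S(A|C)\ge0$.

Suppose that $\cn$ performs a projective measurement, tells the receiver the outcome $y$, and then applies $\cn_y$. Then
\begin{equation}\label{eq:flag}
 I_c(\rho,\cn)=\sum_yp(y)I_c(\rho_y,\cn_y),
\end{equation}
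where $p(y)$ and $\rho_y$ are the outcome probabilities and the conditional states. The same holds if $y$ is drawn independently of the input. Dephasing a system $L$ raises the entropy of any joint state by an amount between $0$ and $\log\dim L$. Hence
\begin{equation}\label{eq:deph}
 I_c(\rho,\cn\otimes id_L)\le\log\dim L+I_c(\rho,\cn\otimes\Delta_L)=\log\dim L+\sum_yp(y)I_c(\rho_y,\cn),
\end{equation}
where $y$ is now the outcome of measuring $L$. Note that $p(y)$ and $\rho_y$ do not depend on $\cn$.

A channel with output space $\kr\otimes\fr$ is called \emph{$\fr$-flat} if its output has marginal $\pi$ on $\fr$ for every input. Any channel can be made $\fr$-flat, without changing its coherent information, by appending $\pi$ to its output. Flatness matters only in section \ref{sec:dimension}, and until then the reader may take $\fr=\cc$.

\section{\label{sec:capacity}Capacity and Subfamilies}
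For every nonempty $\fri\subset\mathcal C(\hr,\kr)$, the entanglement transmission capacities without and with an informed decoder are
\begin{equation}\label{eq:capacity}
 Q(\fri)=Q_{ID}(\fri)=\lim_{l\to\infty}\frac1l\max_{\rho}\inf_{\cn\in\fri}I_c(\rho,\cn^{\otimes l}),
\end{equation}
where $\rho$ ranges over the states on $\hr^{\otimes l}$; see \cite{bbn} and \cite[Theorem 1]{bbn2}. By superadditivity the limit is a supremum. This formula is all that we need to know about $Q$.

\begin{lemma}[Cf.\ \cite{bbn,bbn2,leung-smith}]\label{lem:upper}
If $0<\tau\le1/2$ and $8\tau\log d'+4h(\tau)\le\eps$, then $\kappa_\eps(d,d')\le(3/\tau)^{2(dd')^2}$.
\end{lemma}
\emph{Proof.} Let $\frj$ be a maximal subset of $\fri$ whose members have diamond distance at least $\tau$ from each other. The volume argument in section V of \cite{bbn} gives $|\frj|\le(3/\tau)^{2(dd')^2}$. Every member of $\fri$ lies within distance $\tau$ of $\frj$. By \cite{leung-smith}, $\|\cn-\cm\|_\lozenge\le\tau$ implies
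\[ |I_c(\rho,\cn^{\otimes l})-I_c(\rho,\cm^{\otimes l})|\le l\,(8\tau\log d'+4h(\tau)) \]
for all $l$ and $\rho$. Now use (\ref{eq:capacity}).
\done

For comparison we record the standard consequence of Helly's theorem.
\begin{lemma}\label{lem:helly}
Let $\mathcal X\subset\rr^k$ be compact and convex, let $f(x,\cn)$ be continuous and concave in $x\in\mathcal X$, and let $C(\fri):=\max_x\inf_{\cn\in\fri}f(x,\cn)$ be finite. For each $\eps>0$ there is $\frj\subset\fri$ with $|\frj|\le k+1$ and $C(\frj)\le C(\fri)+\eps$.
\end{lemma}
\emph{Proof.} The compact convex sets $\{x:f(x,\cn)\ge C(\fri)+\eps\}$, $\cn\in\fri$, have no common point. By Helly's theorem, at most $k+1$ of them already have no common point.
\done
Thus $d$ constituents suffice for the classical capacity of classical and classical-quantum compound channels with $d$ input letters \cite{blackwell,bb}, and $d^2$ suffice for the entanglement-assisted capacity \cite{berta}.

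Our examples will have the following property. Let $N\in\nn$ and $g>0$. A finite family of channels $(\cn_v)_{v\in V}$ is \emph{$(N,g)$-hard} if there are $r\ge0$ and a probability vector $\lambda$ on $V$ such that
\begin{enumerate}
\item $\sum_v\lambda_vI_c(\rho,\cn_v^{\otimes l})\le rl$ for all $l$ and $\rho$, and
\item $Q(\{\cn_v:v\in J\})\ge r+g$ for each nonempty $J\subset V$ with $|J|\le N$.
\end{enumerate}
The first condition bounds the capacity of the whole family by $r$. Therefore an $(N,g)$-hard family in $\mathcal C(\cc^d,\cc^{d'})$ shows that
\begin{equation}\label{eq:hard}
 \kappa_\eps(d,d')>N\qquad\textrm{for all }\eps<g .
\end{equation}

\section{\label{sec:switched}Switched Channels}
It is convenient to let the sender choose among several modes of operation. A \emph{switched channel} with modes $\hr_1,\dots,\hr_s$ is a tuple $\cn=(\cn^{(1)},\dots,\cn^{(s)})$ of channels with input spaces $\hr_1,\dots,\hr_s$ and a common output space. Smaller output spaces are tacitly embedded into the common one. An \emph{input of length $l$} consists of integers $l_i\ge0$ with $\sum_il_i=l$ and a state $\rho$ on $\bigotimes_i\hr_i^{\otimes l_i}$. We call the $l$ tensor factors \emph{letters} and set
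\[ I_c(\rho,\cn):=I_c\Big(\rho,\bigotimes_i(\cn^{(i)})^{\otimes l_i}\Big). \]
The next lemma allows us to work with weighted averages of coherent informations in place of their minimum.

\begin{lemma}\label{lem:balance}
Let $(\cn_v)_{v\in V}$ be a finite family of $\fr$-flat switched channels with modes $\hr_1,\dots,\hr_s$ and output space $\kr\otimes\fr$. Let $V$ be partitioned into classes $V_1,\dots,V_w$, let $\lambda$ be a probability vector on $V$, and put $\omega_c:=\lambda(V_c)$. Let $r,g,M>0$, and let $u$ be an integer with $r\le(1-\omega_c)\log u$ for all $c$. Suppose that
\begin{itemize}
\item[(a)] $\sum_v\lambda_vI_c(\rho,\cn_v)\le rl$ for all $l$ and all inputs $\rho$ of length $l$;
\item[(b)] for each $J\subset V$ with $|J|\le N$ there are an input $\rho$ of some length $l\ge1$ and numbers $a_c\in[-M,M]$ such that $\sum_c\omega_ca_c\ge r+g$ and $I_c(\rho,\cn_v)\ge a_cl$ for all $c$ and all $v\in J\cap V_c$.
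\end{itemize}
Then $\mathcal C(\cc^d,\cc^{d'}\otimes\fr)$ contains an $\fr$-flat $(N,\frac{rg}{2wM})$-hard family whenever $d\ge\sum_i\dim\hr_i+wu$ and $d'\ge\max\{\dim\kr,2u\}$.
\end{lemma}
\emph{Proof.} Decompose $\cc^d$ into the summands $\hr_1,\dots,\hr_s$, into $w$ copies of $\cc^u$ which we call \emph{pads}, and into one-dimensional summands for the remainder. For $v\in V_c$ define a channel $\hat\cn_v$ that first measures in which summand its input lies. On $\hr_i$ it applies $\cn_v^{(i)}$. On a one-dimensional summand it outputs a fixed state. On pad $c$ it applies $\Delta$. On a pad $c'\ne c$ it applies the identity with probability $r/((1-\omega_{c'})\log u)$ and $\Delta$ otherwise. On all pads an additional output bit shows which of the two maps was used. Outside the summands $\hr_i$ we append $\pi$ on $\fr$, so that $\hat\cn_v$ is $\fr$-flat.

For the upper bound we may tell the receiver the sequence of summands. By (\ref{eq:flag}) it is then enough to consider one fixed sequence. Let it have $l'$ letters in the spaces $\hr_i$ and $t_c$ letters in pad $c$. Condition on the random choices made on the pads, and apply (\ref{eq:deph}) to the pad letters that were not dephased. For $v\in V_c$ this bounds the coherent information by
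\[ \sum_{c'\ne c}\frac{r\,t_{c'}}{1-\omega_{c'}}+\sum_yp(y)I_c(\rho_y,\cn_v). \]
Here $y$ is the outcome of measuring all pad letters, and the inputs $\rho_y$ of length $l'$ do not depend on $v$. By (a), the average of this bound with respect to $\lambda$ is at most $r(\sum_ct_c+l')$. This proves the first condition of hardness.

Now fix $J$, and take $\rho$, $l$, and $a_c$ from (b). Use $k$ copies of $\rho$, together with $\lceil kl(a_c+M)(1-\omega_c)/r\rceil$ maximally mixed letters in pad $c$ for each $c$. For $v\in J\cap V_c$ the coherent information is at least
\[ kl\Big(a_c+\sum_{c'\ne c}(a_{c'}+M)\Big)=klZ,\qquad Z:=\sum_{c'}a_{c'}+(w-1)M\le2wM . \]
As $k\to\infty$, the total length divided by $kl$ tends to
\[ 1+\frac1r\Big(Z-\sum_c\omega_ca_c\Big)\le\frac{Z-g}{r}. \]
This limit is at least $1$, so $Z>g$. By (\ref{eq:capacity}) the capacity of $\{\hat\cn_v:v\in J\}$ is at least $rZ/(Z-g)\ge r+rg/(2wM)$.
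\done

\section{\label{sec:reduction}From Equivocations to Compound Channels}
In this section we reduce the construction of hard families to a question about channels with classical input.

\subsection{Free Families and Flows}
Let $(W_\theta)_{\theta\in\Theta}$ be a finite family of classical-quantum channels with a common input alphabet of size $D\ge2$. Consider a random input word $X^l$, jointly distributed with a finite random variable $U$, and let $B_\theta$ be the output of $W_\theta^{\otimes l}$ on $X^l$. We call
\[ \theta\mapsto\frac1lS(X^l|B_\theta U) \]
the \emph{profile} of $(X^l,U)$, and we write $\fre\subset[0,\log D]^\Theta$ for the closed convex hull of all profiles. Conditioning on $U$ averages profiles, and averages with rational weights are realized by concatenating independent words. So every point of $\fre$ is a limit of profiles with constant $U$.

We say that the family is \emph{$\gamma$-free}, with \emph{margin} $\gamma>0$, if
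\[ [-\gamma,\gamma]^\Theta\subset\fre-\fre . \]
This is a form of shattering with a margin \cite{kearns-schapire}. It forces $\gamma\le\log D$.

\begin{lemma}\label{lem:signs}
Suppose that for each $\Omega\subset\Theta$ some element of $\fre-\fre$ is at least $\gamma$ on $\Omega$ and at most $-\gamma$ on $\Theta\setminus\Omega$. Then the family is $\gamma$-free.
\end{lemma}
\emph{Proof.} Given $y\in\rr^\Theta$, choose $\Omega=\{\theta:y_\theta\ge0\}$. This shows that the support function of the compact convex set $\fre-\fre$ is at least $\gamma\|y\|_1$, which is the support function of the cube.
\done

Given permutations $\sigma_1,\sigma_2,\sigma_3$ of $\Theta$ and a triple $f=(f_1,f_2,f_3)$ of real functions on $\Theta$, define a function $\dv f$ on $\Theta\times\{+,-\}$ by
\[ \dv f(\theta,+):=\sum_{j=1}^3f_j(\theta),\qquad\dv f(\theta,-):=-\sum_{j=1}^3f_j(\sigma_j\theta). \]
The values of $\dv f$ always sum to zero.

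\begin{lemma}\label{lem:flow}
The permutations can be chosen so that for each $J\subset\Theta\times\{+,-\}$ with $|J|\le|\Theta|$ there is a triple $f$ with values in $[-1,1]$ and $\dv f\ge1/12$ on $J$.
\end{lemma}
\emph{Proof.} Consider the cubic bipartite multigraph in which the edge $(j,\theta)$ joins $(\theta,+)$ to $(\sigma_j^{-1}\theta,-)$. By \cite[Theorem 1.1]{mss}, for every size of $\Theta$ there are permutations for which its second largest adjacency eigenvalue is at most $2\sqrt2$. Then at least $(3-2\sqrt2)|J'|/2\ge|J'|/12$ edges leave any set $J'$ of at most half of the vertices. For a probability vector $y$ supported on $J$, integration over the level sets of $y$ gives
\[ \max_f\sum_vy(v)\dv f(v)=\sum_{\textrm{edges }vv'}|y(v)-y(v')|\ge\frac1{12}\int_0^\infty|\{v:y(v)>t\}|\,dt=\frac1{12}. \]
The minimax theorem yields the claim.
\done

\subsection{The Construction}
\begin{theorem}\label{thm:reduction}
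Let $(W_\theta)_{\theta\in\Theta}$ be $\gamma$-free, with input alphabet of size $D$. Suppose that all $W_\theta(x)$ are states on $\cc^m\otimes\fr$ with marginal $\pi$ on $\fr$. Then $\mathcal C(\cc^d,\cc^{d'}\otimes\fr)$ contains an $\fr$-flat $(|\Theta|,\gamma/50000)$-hard family whenever $d\ge15D^3$ and $d'\ge2D^3m$.
\end{theorem}
\emph{Proof.} We construct switched channels of two kinds. The vertex channels produce the divergence of a flow when the input is a classical product state. The tests penalize all other inputs.

1) \emph{The vertex channels.} Let $\varphi_{\theta,x}\in(\cc^m\otimes\fr)^{\otimes2}$ be the unit vector with coefficient matrix $W_\theta(x)^{1/2}$. Its marginals are $W_\theta(x)$ and the transpose of $W_\theta(x)$. Consider the isometry $|x\rangle\mapsto\varphi_{\theta,x}\otimes|x\rangle$ on $\cc^D$. Let $\cm_\theta$ keep the first copy of $\cc^m\otimes\fr$, and let $\cm_\theta^c$ keep the rest. Both channels are $\fr$-flat. If $\rho$ is the diagonal state of a random word $X^l$, then
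\begin{equation}\label{eq:equiv}
 I_c(\rho,(\cm_\theta^c)^{\otimes l})=-I_c(\rho,\cm_\theta^{\otimes l})=S(X^l|B_\theta).
\end{equation}
For either channel, dephasing the input has the same effect as a pinching of the output. For $\cm_\theta$ this pinching is trivial.

We use six modes $i=(j,\pm)$, $j=1,2,3$, each with input space $\cc^{D^2}\otimes\cc^D$. We call the first factor the \emph{key} and the second the \emph{signal}. For $v=(\theta,+)$ put $\theta_j:=\theta$, and for $v=(\theta,-)$ put $\theta_j:=\sigma_j\theta$, with the permutations of Lemma \ref{lem:flow}. The switched channel $\cn_v$ transmits the key without noise. In mode $(j,\pm)$ it applies $\cm^c_{\theta_j}$ to the signal if the signs of the mode and of $v$ agree, and $\cm_{\theta_j}$ otherwise.

Let $\rho$ be an arbitrary input of length $l$. Denote by $K$ all keys, by $A$ all signals, and by $A_i$ the signals in mode $i$. Let $X_i$ be the outcome of measuring $A_i$ in the standard basis. Put $\Lambda:=l\log D$, $\Lambda_i:=l_i\log D$, and
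\[ \tilde\rho:=\pi_K\otimes\bigotimes_i\Delta(\rho_{A_i}),\qquad\delta:=S(\rho\|\tilde\rho)=2\Lambda+\sum_iS(X_i)-S(KA). \]
By subadditivity and the pinching property, the output entropy of $\cn_v$ on $\rho$ is at most that on $\tilde\rho$. The map to the environment has the form $\Psi=\trace_K\otimes\bigotimes_i\Psi_i$, where $\Psi_i$ is a tensor power of some $\cm_\theta$ or $\cm^c_\theta$. The state $\Psi(\tilde\rho)$ is the product of the pinched marginals of $\Psi(\rho)$. Consequently
\[ S(\Psi(\tilde\rho))-S(\Psi(\rho))=S(\Psi(\rho)\|\Psi(\tilde\rho))\le\delta . \]
Together with (\ref{eq:equiv}) this gives
\begin{equation}\label{eq:vertex}
 I_c(\rho,\cn_v)\le I_c(\tilde\rho,\cn_v)+\delta=2\Lambda+\dv f^\rho(v)+\delta,
\end{equation}
where $f^\rho_j(\theta):=S(X_{(j,+)}|B_\theta)-S(X_{(j,-)}|B_\theta)$. Equality holds if $\rho=\tilde\rho$.

2) \emph{The tests.} The switched channel $\ct_{KA}$ is the identity, and $\ct_K$ discards the signal. For each mode $i$, the switched channel $\ct_i$ applies a unitary controlled by the key to the signal and then discards the signal. For the key value $(x,y)\in\mathbb Z_D^2$ this unitary is $\mathsf Z^x$ in mode $i$ and $\mathsf X^y\mathsf Z^x$ in all other modes, where $\mathsf X$ and $\mathsf Z$ are the shift and clock operators. We append $\pi$ on $\fr$ to the outputs of all eight tests. Clearly
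\[ I_c(\rho,\ct_{KA})=S(KA),\qquad I_c(\rho,\ct_K)\le2\Lambda-S(A). \]
Let $\xi$ be the state of the signals discarded by $\ct_i$. On the input $\pi_K\otimes\rho_A$ this state would be $\xi':=\Delta(\rho_{A_i})\otimes\pi$. The distribution of $X_i$ is the same in $\xi$ and $\xi'$. By monotonicity of relative entropy,
\[ S(X_i)+\Lambda-\Lambda_i-S(\xi)=S(\xi\|\xi')\le S(\rho\|\pi_K\otimes\rho_A)=2\Lambda+S(A)-S(KA). \]
Since $I_c(\rho,\ct_i)\le2\Lambda-S(\xi)$, we obtain
\[ I_c(\rho,\ct_i)+I_c(\rho,\ct_K)+I_c(\rho,\ct_{KA})\le5\Lambda+\Lambda_i-S(X_i). \]
Summing over the six modes and adding $I_c(\rho,\ct_{KA})$ once more yields
\begin{equation}\label{eq:tests}
 \sum_iI_c(\rho,\ct_i)+6I_c(\rho,\ct_K)+7I_c(\rho,\ct_{KA})\le33\Lambda-\delta .
\end{equation}
Again all inequalities are equalities if $\rho=\tilde\rho$.

3) \emph{Application of Lemma \ref{lem:balance}.} We use $w=9$ classes. The vertex channels form one class, with uniform weights that sum to $1/20$. Each test is a class of its own, and its weight is its coefficient in (\ref{eq:tests}) divided by $20$. The divergences in (\ref{eq:vertex}) sum to zero, and $\delta$ cancels against (\ref{eq:tests}). So (a) holds with $r=\frac{35}{20}\log D$.

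Given a set $J$ of at most $|\Theta|$ channels, take the triple $f$ that Lemma \ref{lem:flow} provides for the vertices in $J$. By $\gamma$-freeness there are six independent random words $X_i$ of a common length $k$ such that $|f_j^\rho/k-\gamma f_j|\le\gamma/1000$ on $\Theta$. Here $\rho=\tilde\rho$ is the input of length $l=6k$ formed by these words and maximally mixed keys. For the vertices in $J$,
\[ \frac1lI_c(\rho,\cn_v)\ge2\log D+\frac\gamma6\Big(\frac1{12}-\frac3{1000}\Big)\ge2\log D+\frac\gamma{80}. \]
Let $a_c$ be this last number for the vertex class, and let it be the coherent information divided by $l$ for each test. Equality in (\ref{eq:tests}) gives (b) with $g=\gamma/1600$ and $M=3\log D$. We may take $u=D^3$, because $r\le\frac{13}{20}\log D^3$. Finally, $rg/(2wM)\ge\gamma/50000$.
\done

\section{\label{sec:accuracy}Lower Bound: Fixed Accuracy}
We now construct large free families. Let $q\ge2$ be a power of two. For $a\in\ff_q^n$ consider the deterministic classical channel
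\[ L_a:\{1,\dots,n\}\times\ff_q^2\to\ff_q,\qquad L_a(j,x,y):=y-a_jx . \]
A single use of $L_a$ involves only one coordinate of $a$. Nevertheless, long codes can detect the zeros of a polynomial in all coordinates.

\subsection{Codes from Polynomials}
A polynomial \emph{vanishes to order $\mu$} at $a$ if its expansion in the variables $z_j-a_j$ has no terms of total degree less than $\mu$.

\begin{lemma}\label{lem:poly}
Let $n,b\in\nn$. There is a sequence $j_1,\dots,j_l\in\{1,\dots,n\}$ with the following property. For each nonzero $P\in\ff_q[z_1,\dots,z_n]$ of degree at most $b$ in every variable, there is a random input word with first components $j_1,\dots,j_l$ whose profile $e_P$ for the family $(L_a)$, with constant $U$, satisfies
\begin{enumerate}
\item $e_P(a)=0$ if $P(a)\ne0$, and
\item $e_P(a)\ge\mu\log q/(12\,b\,n^{3/2})$ if $P$ vanishes to order $\mu$ at $a$, where $1\le\mu\le n$.
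\end{enumerate}
\end{lemma}
\emph{Proof.} Let $p$ be the power of two with $nb\le p<2nb$. Taking $p$-th roots is an automorphism of $\ff_q$. Applying it to $a$ and to the coefficients of $P$ gives a point $\alpha$ and a polynomial $\tilde P$ that vanishes at $\alpha$ to the same orders as $P$ does at $a$. Moreover $z_j^p-a_j=(z_j-\alpha_j)^p$. Let $\mathfrak a$ be the ideal generated by these $n$ polynomials, and put $\mathcal A:=\ff_q[z_1,\dots,z_n]/\mathfrak a$.

Let $\mathcal R$ be the space of polynomials of degree less than $p$ in each variable. It maps isomorphically onto $\mathcal A$. Let $\mathcal R'$ be the space of polynomials of degree less than $p+b$ in each variable. Let $\mathcal G_j$ be the space of polynomials of degree less than $p$ in each of $z_1,\dots,z_{j-1}$, less than $b$ in $z_j$, and less than $p+b$ in each remaining variable. Put
\[ l:=\sum_j\dim\mathcal G_j=(p+b)^n-p^n<2p^n . \]
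Successive division by $z_1^p-a_1,\dots,z_n^p-a_n$ shows that
\begin{equation}\label{eq:division}
 (G_1,\dots,G_n)\mapsto\sum_j(z_j^p-a_j)G_j
\end{equation}
maps $\bigoplus_j\mathcal G_j$ onto $\mathcal R'\cap\mathfrak a$. Both spaces have dimension $l$, so the map is bijective.

Our code is the linear space
\[ \mathfrak C:=\Big\{(G_j,Y_j)_{j=1}^n\ :\ G_j,Y_j\in\mathcal G_j,\ \ \sum_j(z_j^pG_j-Y_j)\in\tilde P\,\mathcal R\Big\}, \]
which does not depend on $a$. Choose an element of $\mathfrak C$ uniformly at random. For each $j$ and each monomial of $\mathcal G_j$, send the letter that consists of $j$ and the coefficients of this monomial in $G_j$ and $Y_j$. The output is $(Y_j-a_jG_j)_j$, a linear function on $\mathfrak C$. Hence $l\,e_P(a)$ equals $\log q$ times the dimension of its kernel. By (\ref{eq:division}) and $\tilde P\mathcal R\subset\mathcal R'$, this kernel is isomorphic to $\tilde P\mathcal R\cap\mathfrak a$. Since $\tilde P\ne0$, we conclude that
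\begin{equation}\label{eq:kernel}
 e_P(a)=\frac{\log q}{l}\dim\{F\in\mathcal A:\tilde PF=0\}.
\end{equation}

The algebra $\mathcal A$ is local, and its maximal ideal $\mathfrak m$ is generated by the $z_j-\alpha_j$. If $P(a)\ne0$, then $\tilde P$ is invertible in $\mathcal A$, which proves the first claim.

If $P$ vanishes to order $\mu$ at $a$, then multiplication by $\tilde P$ maps $\mathfrak m^t$ into $\mathfrak m^{t+\mu}$ for each integer $t\ge0$. The dimension in (\ref{eq:kernel}) is therefore at least
\[ \dim\mathfrak m^t-\dim\mathfrak m^{t+\mu}=p^n\Pr\{t\le T<t+\mu\}, \]
where $T$ is a sum of $n$ independent variables uniform on $\{0,\dots,p-1\}$. The variance of $T$ is less than $np^2/12$. By Chebyshev's inequality, $T$ lies within $p\sqrt n/2$ of its mean with probability at least $2/3$. This range contains at most $p\sqrt n+1$ integers. Since $\mu\le p\sqrt n$, the nonnegative ones are covered by at most $2p\sqrt n/\mu$ intervals $[t,t+\mu)$. One of these intervals has probability at least $\mu/(3p\sqrt n)$. The second claim follows from $l<2p^n$ and $p<2nb$.
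\done

\subsection{The Lower Bound}
\begin{lemma}\label{lem:free}
If $1\le n\le q/2$, there is a set $\Theta\subset\ff_q^n$ with $|\Theta|\ge2^{n/6-2}$ such that $(L_a)_{a\in\Theta}$ is $\gamma$-free for $\gamma=\log q/(48\sqrt n)$.
\end{lemma}
\emph{Proof.} Take $b=1$ and $\mu=\lceil n/4\rceil$. The multilinear polynomials form a space of dimension $2^n$. Vanishing to order $\mu$ at a given point imposes
\[ \sum_{i<n/4}\binom ni\le2^{h(1/4)n}<2^{5n/6} \]
linear conditions. So for any $N_0:=\lfloor2^{n/6}\rfloor$ points, some nonzero multilinear polynomial vanishes to order $\mu$ at all of them.

Choose $a^1,\dots,a^{N_0}\in\ff_q^n$ independently and uniformly. For each $i$ choose, as a function of the other points only, a nonzero multilinear $P_i$ that vanishes to order $\mu$ at those other points. By the Schwartz--Zippel lemma, $P_i(a^i)=0$ has probability at most $n/q\le1/2$. Fix the points so that $P_i(a^i)\ne0$ for at least $N_0/2$ indices. The points with these indices are distinct, and we let $\Theta$ consist of them.

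For each $\Omega\subset\Theta$ there is now a nonzero multilinear $P_\Omega$ that vanishes to order $\mu$ on $\Omega$ and has no zero in $\Theta\setminus\Omega$. For $\Omega=\Theta$ this was shown above. Otherwise take the sum of those $P_i$ that belong to the points of $\Theta\setminus\Omega$. By Lemma \ref{lem:poly}, the differences $e_{P_\Omega}-e_{P_{\Theta\setminus\Omega}}$ satisfy the hypothesis of Lemma \ref{lem:signs}.
\done

\begin{theorem}[Lower Bound: Fixed Accuracy]\label{thm:accuracy}
There is an absolute constant $c>0$ such that for all $d,d'\in\nn$ and $\eps>0$, with $d_*=\min\{d,d'\}$,
\[ \log\kappa_\eps(d,d')\ge c\,\min\left\{\Big(\frac{\log d_*}{\eps}\Big)^2,\ d_*^{1/10}\right\}-3 . \]
\end{theorem}
\emph{Proof.} For $d_*<2^{10}$ and $c\le1$ the right hand side is negative. Otherwise let $q$ be the largest power of two with $q^{10}\le d_*$. Then $q>d_*^{1/10}/2$ and $\log q\ge(\log d_*)/20$. Put
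\[ n:=\left\lfloor\min\left\{\frac q2,\ \Big(\frac{\log q}{2.5\cdot10^6\,\eps}\Big)^2\right\}\right\rfloor . \]
It suffices to prove $\log\kappa_\eps(d,d')\ge n/6-2$, and we may assume $n\ge1$. Apply Theorem \ref{thm:reduction} to the family of Lemma \ref{lem:free}, with $D=nq^2\le q^3/2$, $m=q$, and $\fr=\cc$. Both $15D^3$ and $2D^3m$ are at most $q^{10}$. We obtain a $(|\Theta|,g)$-hard family in $\mathcal C(\cc^d,\cc^{d'})$ with
\[ g=\frac{\log q}{2.4\cdot10^6\sqrt n}>\eps , \]
and (\ref{eq:hard}) completes the proof.
\done

\section{\label{sec:dimension}Lower Bound: Fixed Dimensions}
The alphabets of $L_a$ grow with $q$. To keep the dimensions fixed, we encode $a$ in the real parameters of a channel with three input letters and an output of dimension $2m$. Subsection \ref{subsec:parameters} shows that of the order of $m^2$ parameters are available, and subsection \ref{subsec:simulation} uses them to simulate $L_a$. This alone would give an exponent of order $d'^2$. In subsection \ref{subsec:trading} we move a part of the output to the input, which allows $m$ to be of order $dd'$.

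\subsection{\label{subsec:parameters}Independent Equivocations}
For Hermitian $m\times m$ matrices $H_1,H_2$ of norm less than one, and $H_0:=0$, consider the channel
\begin{equation}\label{eq:ternary}
 W(x):=\frac1{2m}\left(\idn+\textrm{diag}(1,-1)\otimes H_x\right),\qquad x\in\{0,1,2\}.
\end{equation}
Its outputs are states on $\cc^2\otimes\cc^m$ with marginal $\pi$ on $\cc^m$. We will fix $H_1$ and vary $H_2$.

\begin{lemma}\label{lem:jacobian}
Let $m$ be a positive multiple of $4$, and put $n:=m^2/8$. There are a matrix $H_1$ and $2n$ distributions on $\{0,1,2\}$ such that, as $H_2$ varies, the vector of the $2n$ corresponding equivocations $S(X|B)$ of (\ref{eq:ternary}) takes all values in some cube in $\rr^{2n}$ of positive side length.
\end{lemma}
\emph{Proof.} Let $Y_{ij}$ be the coefficient of $s^it^j$ in $(sH_1+tH_2)^{i+j}$. We first find $H_1,H_2$ for which the matrices $Y_{ij}$ with $i+j<m$ are linearly independent. This is a case of the argument shift method of Mishchenko and Fomenko \cite{mishchenko-fomenko}, and we include a short proof.

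Take $H_1=\textrm{diag}(1,\dots,m)$ and, for the moment, the non-Hermitian matrix $H_2=\sum_{u<m}|u\rangle\langle u+1|$. Then $Y_{ij}$ is supported on the $j$-th superdiagonal, and its entry at $(u,u+j)$ is
\[ \sum_{i_0+\dots+i_j=i}u^{i_0}(u+1)^{i_1}\cdots(u+j)^{i_j}. \]
This is a polynomial in $u$ of degree exactly $i$. Polynomials of degrees $0,\dots,m-j-1$ are linearly independent on $\{1,\dots,m-j\}$, so the $Y_{ij}$ are independent. Independence means that some minor, which is a polynomial in the entries of $H_2$, does not vanish. A nonzero polynomial cannot vanish on all Hermitian matrices, so we may take $H_2$ Hermitian. Rescaling makes both norms less than one.

Put $\phi(y):=\frac12((1+y)\log(1+y)+(1-y)\log(1-y))$. If $X$ has distribution $(1-s-t,s,t)$, then
\[ S(X|B)=S(X)+\frac1m\trace\big(\phi(sH_1+tH_2)-s\phi(H_1)-t\phi(H_2)\big). \]
The gradient with respect to $H_2$ is $\frac tm(\phi'(sH_1+tH_2)-\phi'(H_2))$. Consider the real span of these gradients for $s,t>0$ with $s+t<1$. Letting $s,t\to0$ shows that it contains $\phi'(H_2)$. It thus contains every $\phi'(sH_1+tH_2)$, and hence all Taylor coefficients of this function of $(s,t)$ at the origin. Since
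\[ \phi'(y)=\frac1{\ln2}\sum_{k\textrm{ odd}}\frac{y^k}k, \]
the span contains all $Y_{ij}$ with $i+j$ odd. Its dimension is at least $2+4+\dots+m\ge2n$. Choose $2n$ distributions with independent gradients and apply the submersion theorem.
\done

\subsection{\label{subsec:simulation}Simulation of the Linear Channels}
We need privacy amplification against quantum side information \cite{renner-koenig}. Let $XB$ be a classical-quantum state, let $R<S(X|B)$, and apply a uniformly random function with $\lfloor RL\rfloor$ output bits to $X^L$. The theorem says that the joint state of the result and $B^L$ approaches the product of the uniform distribution and the state of $B^L$, in expected trace distance, as $L\to\infty$.

Now let $R\ge0$ be arbitrary and let $\chi$ be a uniformly random function with $RL+O(1)$ output bits. Applying the theorem to an initial part of the output, and using the Alicki--Fannes inequality \cite{alicki-fannes}, we get
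\begin{equation}\label{eq:hash}
 S(\chi(X^L)|B^L)=L\min\{R,S(X|B)\}+o(L)
\end{equation}
in expectation. For every $\chi$ the left hand side is at most $L\min\{R,S(X|B)\}+O(1)$. By Markov's inequality, any fixed finite number of relations of the form (\ref{eq:hash}) therefore hold simultaneously for a suitable choice of the functions.

\begin{lemma}\label{lem:simulation}
Let $m$ and $n$ be as in Lemma \ref{lem:jacobian}. There is $c_m>0$ such that for every power of two $q\ge2$ there is a $(c_mq^{-3})$-free family $(W_a)_{a\in\ff_q^n}$ of channels of the form (\ref{eq:ternary}).
\end{lemma}
\emph{Proof.} Label the distributions of Lemma \ref{lem:jacobian} as $p_j,p'_j$, $j=1,\dots,n$. Let the cube have lower corner $(u_j,u'_j)_j$ and side length $\eta$, and put $\zeta:=\eta/q$. Fix a bijection $t\mapsto[t]$ from $\ff_q$ to $\{0,\dots,q-1\}$. Choose $W_a$ so that its equivocations for $p_j$ and $p'_j$ are
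\[ u_j+[a_j]\zeta\qquad\textrm{and}\qquad u'_j+(q-1-[a_j])\zeta . \]
Let $l$ be the length from Lemma \ref{lem:poly} with $b=q$. Let $k\to\infty$ with all other parameters fixed, and put $L:=\lceil kl\log q/\zeta\rceil$.

1) \emph{Keys.} The input word $\mathbf X$ consists of $2nq$ independent blocks of length $L$, two for each pair $(j,t)$ with $t\in\ff_q$. The letters in the first block are independent with distribution $p_j$, and those in the second are independent with distribution $p'_j$. From each block we compute a public hash of $\lfloor RL\rfloor$ bits, where $R=u_j+[t]\zeta$ for the first block and $R=u'_j+(q-1-[t])\zeta$ for the second. From each block we also compute a key in $\ff_q^{kl}$, which has $\zeta L+O(1)$ bits. Call the two keys $K_{j,t}$ and $K'_{j,t}$. Let $\Sigma$ be the collection of public hashes and $B_a$ the output of $W_a$ on $\mathbf X$.

Choose the functions so that (\ref{eq:hash}) holds for all $a$, both for each public hash and for each public hash together with the key of its block. If a block has equivocation $e$ per letter, the entropy of its key given $B_a\Sigma$ is then
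\[ L\big(\min\{R+\zeta,e\}-\min\{R,e\}\big)+o(k). \]
Call a key \emph{known} if this is $o(k)$, and \emph{secret} if it is $kl\log q-o(k)$. Then $K_{j,t}$ is known for $[a_j]\le[t]$ and secret otherwise, whereas $K'_{j,t}$ is known for $[a_j]\ge[t]$ and secret otherwise. Thus both keys are known if $t=a_j$, and one is secret if $t\ne a_j$.

2) \emph{Encryption.} Fix a polynomial $P$ as in Lemma \ref{lem:poly}. Let $\mathbf V$ consist of $k$ independent copies of its random word, independent of $\mathbf X$. Let $M_{j,t}\in\ff_q^{kl}$ list the values $y-tx$ over those letters $(j,x,y)$ of $\mathbf V$ whose first component is $j$, followed by zeros. Define
\[ C_{j,t}:=M_{j,t}+K_{j,t}+K'_{j,t},\qquad C:=(C_{j,t})_{j,t},\qquad U:=(\Sigma,C). \]
Given $\mathbf X$, the variables $C$ and $\mathbf V$ determine each other. Hence
\begin{equation}\label{eq:sim}
 S(\mathbf X|B_aU)=S(\mathbf X|B_a\Sigma)+S(\mathbf V)-S(C|B_a\Sigma).
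\end{equation}
Put $M_a:=(M_{j,a_j})_j$ and $C_a:=(C_{j,a_j})_j$. The keys in $C_a$ are known, so $S(C_a|B_a\Sigma)=S(M_a)+o(k)$. For each of the other $n(q-1)$ components of $C$ select its secret key, and condition on $\mathbf V$ and on all keys not selected. This conditioning determines $C_a$. As the blocks are independent, it shows that these components have full entropy, up to $o(k)$, given $C_aB_a\Sigma$. Therefore
\[ S(C|B_a\Sigma)=S(M_a)+n(q-1)kl\log q+o(k). \]
Now $M_a$ is the output of $L_a$ on $\mathbf V$, so $S(\mathbf V)-S(M_a)=kl\,e_P(a)$. By (\ref{eq:sim}), $S(\mathbf X|B_aU)$ is the sum of $kl\,e_P(a)+o(k)$ and a term that does not depend on $P$.

3) \emph{Conclusion.} Take the difference for two polynomials $P,P'$, divide by the length $2nqL$, and let $k\to\infty$. This gives
\[ \frac{\eta}{2nq^2\log q}\,(e_P-e_{P'})\in\fre-\fre \]
for the family $(W_a)$. Every $\Omega\subset\ff_q^n$ is the zero set of a nonzero polynomial of degree at most $q$ in each variable: use interpolation, or $z_1^q-z_1$ if $\Omega=\ff_q^n$. Take $P$ and $P'$ with zero sets $\Omega$ and $\ff_q^n\setminus\Omega$. Lemma \ref{lem:poly} with $\mu=1$ and Lemma \ref{lem:signs} give the margin $\eta/(24n^{5/2}q^3)$.
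\done

\subsection{\label{subsec:trading}Exchanging Output Dimension for Input Dimension}
If a channel is $\fr$-flat, the sender can prepare the $\fr$-part of its output herself and transmit it in other channel uses. The difficulty is that she may use this freedom for other purposes. Further tests will make that unprofitable.

\begin{lemma}\label{lem:trading}
Let $k,d_1,d_2\in\nn$ and $\fr=(\cc^2)^{\otimes k}$. There is $c>0$, depending only on $k,d_1,d_2$, with the following property. If $\mathcal C(\cc^{d_1},\cc^{d_2}\otimes\fr)$ contains an $\fr$-flat $(N,g)$-hard family, then $\mathcal C(\cc^d,\cc^{d'})$ contains an $(N,cg^3)$-hard family whenever $d\ge48\,d_1^2\,2^k$ and $d'\ge\max\{4d_2,32d_1^2\}$.
\end{lemma}
\emph{Proof.} Let $(\cn_v)$, $\lambda$, and $r$ be as in the definition of hardness. Note that $r+g\le\log d_1$. The constants $C_0,C_1,C_2,c_1$ below depend only on $k,d_1,d_2$.

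1) \emph{The channels.} Let $\Phi$ be the maximally entangled state on $\fr\otimes\fr$. There are channels $\cn'_v\in\mathcal C(\cc^{d_1}\otimes\fr,\cc^{d_2})$ with
\begin{equation}\label{eq:semilocal}
 \cn_v(\sigma)=(\cn'_v\otimes id_\fr)(\sigma\otimes\Phi),
\end{equation}
cf.\ \cite{eggeling}. Indeed, apply a Stinespring isometry of $\cn_v$ to one half of a maximally entangled state $\Phi'$. By flatness, the resulting pure state has marginal $\pi\otimes\pi$ on the reference system and $\fr$. The state $\Phi'\otimes\Phi$ is a minimal purification of the same marginal. The isometry between these purifications is a dilation of the required channel $\cn'_v$.

We use modes $0,1,\dots,k$, and every letter contains a key $\cc^4$. A letter in mode $0$ also contains $\cc^{d_1}\otimes\fr$, and a letter in mode $j\ge1$ also contains one qubit. The switched channel $\tilde\cn_v$ transmits all keys without noise. It applies $\cn'_v$ in mode $0$, and it transmits the qubit without noise in the other modes.

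Let $\rho$ be an input of length $l=l_0+\dots+l_k$, purified by a system $R$. Denote by $K$ all keys and by $X$ all copies of $\cc^{d_1}$. Let $A_j$ consist of the $j$-th qubits of the $l_0$ copies of $\fr$, and let $F_j$ consist of the $l_j$ qubits in mode $j$. Write $A=A_1\cdots A_k$, $F=F_1\cdots F_k$, $G=AF$, and $G_j=A_jF_j$, and let $G_{-j}$ be the rest of $G$. The intended inputs have $A_j$ maximally entangled with $F_j$. We measure the deviation from this by the nonnegative numbers
\[ \delta_j:=l_0+S(A_j|F_j),\qquad\delta'_j:=l_j+S(F_j|A_j),\qquad\delta:=\sum_{j=1}^k(\delta_j+k\delta'_j)\le2kl . \]

2) \emph{The tests.} The switched channel $\ct_{KX}$ transmits $KX$, and $\ct_K$ transmits $K$. The switched channel $\ct_j$ applies to each qubit of $A_j$ one of the four Pauli operators, controlled by the key of its letter, and then transmits $G_j$. The switched channel $\ct'_j$ does the same with the Pauli operators acting on $F_j$. Whatever is not transmitted is discarded. By the Araki--Lieb inequality and subadditivity,
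\begin{align*}
 2I_c(\rho,\ct_{KX})&\le S(KXG)+2l+S(X)-S(G),\\
 I_c(\rho,\ct_K)&\le2l-S(XG).
\end{align*}
The output of $\ct_j$ has entropy at most $l_0+S(F_j)$. Its map to the environment sends $\pi_K\otimes\rho_{XG}$ to $\pi_K\otimes\rho_{XG_{-j}}$, and it does not change the marginal on $XG_{-j}$. By monotonicity of relative entropy, the entropy of the environment is thus at least $S(XG_{-j})+S(K|XG)$. Adding these bounds, we find
\begin{align}
 I_c(\rho,\ct_j)+2I_c(\rho,\ct_{KX})+I_c(\rho,\ct_K)&\le4l+l_0+S(F_j)-S(G_{-j}|X)-S(G)\nonumber\\
 &\le4l+2l_0-\delta_j.\label{eq:test-j}
\end{align}
The last step is weak monotonicity, $S(G_{-j}|X)+S(G_{-j}|G_j)\ge0$. In the same way,
\begin{equation}\label{eq:test-jj}
 I_c(\rho,\ct'_j)+2I_c(\rho,\ct_{KX})+I_c(\rho,\ct_K)\le4l+2l_j-\delta'_j .
\end{equation}
Add (\ref{eq:test-j}) and $k$ times (\ref{eq:test-jj}), sum over $j$, and divide by $4k(k+1)$. This gives a probability vector $\nu$ on the $2k+2$ tests, with all entries at most $1/2$, such that
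\begin{equation}\label{eq:penalty}
 \sum_\ct\nu_\ct I_c(\rho,\ct)\le r_1l-\frac{\delta}{4k(k+1)},\qquad r_1:=1+\frac1{2k+2}.
\end{equation}

3) \emph{The gain from a deviation.} We have $\delta_j+\delta'_j\ge2S(G_j)$ and $\delta_j\ge l_0-l_j$. Weak monotonicity and strong subadditivity give $-S(A|RX)\le S(A|F)\le\sum_jS(A_j|F_j)$. Consequently
\begin{equation}\label{eq:three}
 S(G)\le\delta,\qquad(k+1)l_0\le l+\delta,\qquad S(\rho_{RXA}\|\rho_{RX}\otimes\pi_A)\le\delta .
\end{equation}
Let $E=E_1\cdots E_{l_0}$ be the environment of the letters in mode $0$, with $\dim E_i\le d_1d_22^k$. Then $I_c(\rho,\tilde\cn_v)=S(RE)-S(E)$, which depends only on $\rho_{RXA}$.

We replace $A$ by $\pi_A$ one letter at a time, in the manner of \cite{leung-smith,depalma}. Let $\rho^{(i)}$ arise from $\rho_{RXA}$ by keeping the first $i$ copies of $\fr$ and replacing the others by maximally mixed states. By the chain rule and (\ref{eq:three}), the numbers $s_i:=S(\rho^{(i)}\|\rho^{(i-1)})$ sum to at most $\delta$. The two states on $RE$ produced from $\rho^{(i)}$ and $\rho^{(i-1)}$ agree once $E_i$ is traced out. The differences of their values of $S(RE)$ and of $S(E)$ are therefore differences of conditional entropies of $E_i$. By the inequalities of Pinsker and of Alicki and Fannes \cite{alicki-fannes}, the two differences are together at most $C_0s_i^{1/3}$ in absolute value. By concavity, the whole replacement changes $S(RE)-S(E)$ by at most $C_0l(\delta/l)^{1/3}$.

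After the replacement, $E$ is the environment of $\cn_v^{\otimes l_0}$ acting on $X$, by (\ref{eq:semilocal}). Since $KG$ purifies $RX$, the new value of $S(RE)-S(E)$ is
\[ I_c(\rho,\cn_v^{\otimes l_0}\otimes id_{KG})\le I_c(\rho_{XK},\cn_v^{\otimes l_0}\otimes id_K)+S(G). \]
By (\ref{eq:deph}) and hardness, the average of the right hand side with respect to $\lambda$ is at most $2l+rl_0+S(G)$. Using (\ref{eq:three}) and $\delta/l\le2k$, we arrive at
\begin{equation}\label{eq:gain}
 \sum_v\lambda_vI_c(\rho,\tilde\cn_v)\le l\left(r_0+C_1(\delta/l)^{1/3}\right),\qquad r_0:=2+\frac r{k+1}.
\end{equation}

4) \emph{Application of Lemma \ref{lem:balance}.} Let the channels $\tilde\cn_v$ form one class, with weights $\omega\lambda_v$, where $0<\omega\le1/2$. Let each test be a class of weight $(1-\omega)\nu_\ct$. There is a constant $C_2$ with
\[ \max_{x\ge0}\left(\omega C_1x^{1/3}-\frac x{8k(k+1)}\right)=C_2\omega^{3/2}. \]
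By (\ref{eq:penalty}) and (\ref{eq:gain}), condition (a) holds with
\[ r':=\omega r_0+(1-\omega)r_1+C_2\omega^{3/2}\ge1 \]
in place of $r$.

For any set of at most $N$ indices $v$, hardness provides $l_0$ and a state $\sigma$ with $I_c(\sigma,\cn_v^{\otimes l_0})\ge(r+g/2)l_0$ for all of them. Take $l_j=l_0$ for all $j$, and let $\rho:=\pi_K\otimes\sigma_X\otimes\Phi^{\otimes l_0}_{AF}$. By (\ref{eq:semilocal}), for these indices
\[ \frac1lI_c(\rho,\tilde\cn_v)\ge r_0+\frac g{2k+2}. \]
The coherent informations of the tests are $2l+S(\sigma)$ for $\ct_{KX}$, $2l-S(\sigma)$ for $\ct_K$, and $2l_0-2l-S(\sigma)$ for all others. So (\ref{eq:penalty}) is an equality, with $\delta=0$.

Choose $\omega=c_1g^2$, with $c_1>0$ so small that $\omega\le1/2$ and $C_2\omega^{1/2}\le g/(4k+4)$. Then (b) holds with $r'$, with $g':=c_1g^3/(4k+4)$ in place of $g$, and with $M=\log(4d_1)$, because $S(\rho)\le Ml$. In particular $r'\le M$. All classes have weight at most $1/2$, so we may take $u=16d_1^2$. There are $w=2k+3$ classes, and
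\[ 4d_12^k+8k+wu\le48\,d_1^2\,2^k . \]
The switched channels have output dimension at most $\max\{4d_2,4d_1,8\}$. Lemma \ref{lem:balance}, applied with a one-dimensional flat factor, now gives the claim.
\done

\subsection{The Optimal Exponent}
We can now combine the preceding results.
\begin{theorem}[Optimal Exponent: Fixed Dimensions]\label{thm:dimension}
There is an absolute constant $c>0$ such that for all $d,d'\ge2^{24}$
\[ c\,(dd')^2\le\liminf_{\eps\to0}\frac{\log\kappa_\eps(d,d')}{\log(1/\eps)}\le\limsup_{\eps\to0}\frac{\log\kappa_\eps(d,d')}{\log(1/\eps)}\le2(dd')^2 . \]
\end{theorem}
\emph{Proof.} For any $\beta>1$ and all sufficiently small $\eps$, Lemma \ref{lem:upper} applies with $\tau=\eps^\beta$. This gives the upper bound.

For the lower bound, let $k\ge1$ be the largest integer with $2^{k+23}\le d$. Put $m_0:=2\lfloor d'/864\rfloor$, $m:=m_02^k$, and $n:=m^2/8$. Then $m$ is a multiple of $4$, and $m\ge2^{-34}dd'$. Write $\cc^2\otimes\cc^m=\cc^{2m_0}\otimes\fr$ with $\fr=(\cc^2)^{\otimes k}$. The states (\ref{eq:ternary}) have marginal $\pi$ on $\fr$.

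For each power of two $q\ge2$, Lemma \ref{lem:simulation} and Theorem \ref{thm:reduction} with $D=3$ give an $\fr$-flat $(q^n,c_mq^{-3}/50000)$-hard family in $\mathcal C(\cc^{405},\cc^{108m_0}\otimes\fr)$. Since $48\cdot405^2<2^{23}$ and $432m_0\le d'$, Lemma \ref{lem:trading} turns it into a $(q^n,c'q^{-9})$-hard family in $\mathcal C(\cc^d,\cc^{d'})$. Here $c'>0$ depends on $d$ and $d'$ but not on $q$.

Given a small $\eps$, take the largest power of two $q$ with $c'q^{-9}>\eps$. By (\ref{eq:hard}),
\[ \kappa_\eps(d,d')>q^n\ge2^{-n}(c'/\eps)^{n/9}. \]
The lower limit is therefore at least $n/9=m^2/72\ge2^{-75}(dd')^2$.
\done

Our two theorems also limit the ways in which (\ref{eq:capacity}) can be simplified.
\begin{corollary}[Concave Max-Min Formulas]\label{cor:formula}
Let $\eps>0$, let $\mathcal X\subset\rr^k$ be compact and convex, and let $f(x,\cn)$ be continuous and concave in $x\in\mathcal X$, with arbitrary dependence on $\cn$. Suppose that
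\[ \Big|Q(\fri)-\max_{x\in\mathcal X}\inf_{\cn\in\fri}f(x,\cn)\Big|\le\eps \]
for all nonempty $\fri\subset\mathcal C(\cc^d,\cc^{d'})$. Then $k\ge\kappa_{3\eps}(d,d')-1$. In particular, no such formula is exact if $d,d'\ge2^{24}$. For $\eps=1$ and all sufficiently large $d=d'$ we have $k\ge d^{c\log d}$, with an absolute constant $c>0$.
\end{corollary}
\emph{Proof.} By Lemma \ref{lem:helly}, every $\fri$ has a subset $\frj$ of at most $k+1$ channels with
\[ Q(\frj)\le C(\frj)+\eps\le C(\fri)+2\eps\le Q(\fri)+3\eps . \]
The remaining claims follow from Theorems \ref{thm:dimension} and \ref{thm:accuracy}.
\done

\end{document}
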